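# LAYERED MEASUREMENT MATRICES LOWER THE MEASUREMENT RATE OF PARTIAL SUPPORT RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many noisy linear measurements are needed to locate the $\ell$ largest entries of a $k$-sparse vector whose length grows while $k$ stays fixed. We derive an achievable measurement rate for layered Gaussian matrices, whose columns are correlated along a tree. The layers are tuned to a set of possible amplitudes, which need not be known exactly. The rate never exceeds the best rate of i.i.d. Gaussian matrices. For normally distributed amplitudes, large $k$ and a suitable signal-to-noise ratio (SNR), it is asymptotically at most half that rate. For a particular family of signals with magnitudes known up to a constant factor, it is lower by a factor of order $\log k$ at high SNR, and within a constant factor of the optimum. If $\ell=k-1$ and the two smallest magnitudes differ, its reciprocal is within half a bit of the optimum over all matrices, at every SNR.

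***Index Terms*—** Compressive sensing, partial support recovery, measurement rate, rate splitting, MSE.

## 1. INTRODUCTION

Locating the non-zero entries of a sparse vector is the main step in estimating it from few measurements. For fixed sparsity, Jin, Kim and Rao [1] found the exact number of measurements needed to locate all of them, and i.i.d. Gaussian matrices attain it. Blasco-Serrano et al. [2, 3] showed that far fewer may suffice for the entries that carry a fraction $\gamma$ of the power. From this they obtained a tradeoff between the measurement rate and the mean square error (MSE).

With an i.i.d. Gaussian matrix, an unwanted entry must either be located completely or be accepted as noise. In this paper we use matrices that allow a part of its position to be decoded, so that a part of its contribution can be cancelled. We obtain a rate formula that contains the one in [2] as a special case, and we bound its distance from the optimum over all matrices. We also show that it can beat i.i.d. Gaussian matrices, with any recovery map, by an unbounded factor. The gain requires some prior information on the amplitudes, and we prove that this cannot be avoided.

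*Notation:* Logarithms are natural, $[k]=\{1,\dots,k\}$ and $g(x)=\frac12\log(1+x)$. The symbols $I$ and $h$ denote mutual information and differential entropy. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

## 2. PROBLEM FORMULATION

The model is that of [1, 2]. The vector $\boldsymbol w\in\mathbb R^k$ has non-zero entries with $|w_1|\ge\dots\ge|w_k|$. Positions $S_1,\dots,S_k$ are drawn uniformly from $[n]$ without replacement. The signal $\boldsymbol X\in\mathbb R^n$ has $X_{S_j}=w_j$ and is zero elsewhere. We observe

$$\boldsymbol Y=\boldsymbol\phi\boldsymbol X+\boldsymbol Z,$$

where $\boldsymbol\phi\in\mathbb R^{m\times n}$ satisfies $\frac1{nm}\|\boldsymbol\phi\|^2\le P_\Phi$ and $\boldsymbol Z\sim\mathcal N(0,P_z\boldsymbol I_m)$. Put

$$a_j=w_j\sqrt{P_\Phi/P_z},\qquad T_i=\sum_{j>i}a_j^2,\qquad \gamma_i=1-T_i/T_0 .$$

Fix $\ell\in[k]$. The task is to output the positions of $\ell$ entries of largest magnitude. In the terminology of [2], they form a $\gamma$-support set for every $\gamma\in(\gamma_{\ell-1},\gamma_\ell]$, and for $\gamma=\gamma_\ell$ the two tasks coincide. We call $\boldsymbol w$ *separated* if $\ell=k$ or $|w_\ell|>|w_{\ell+1}|$. The correct output is then unique.

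The designer knows a non-empty set $\mathcal W$ that contains $\boldsymbol w$. A measurement rate $R\in(0,\infty)$ is *achievable* for $\mathcal W$ if there is one sequence of matrices and recovery maps, with $m/\log n\to R$, whose error probability vanishes for every $\boldsymbol w\in\mathcal W$. Let $R_{\rm opt}(\mathcal W)$ be the infimum of these rates.

Proposition 1 of [2] shows that rates above a threshold $R^\star(\boldsymbol w,\gamma)$ suffice. Among the $\gamma$ with a given $\ell$, the threshold is smallest at $\gamma_\ell$, where

$$\frac1{R^\star(\boldsymbol w,\gamma_\ell)}=\min_{0\le i<\ell}\frac{g(T_i)-g(T_\ell)}{\ell-i}.\tag{1}$$

As noted in [2], a larger set can be cheaper to recover. We therefore compare with the stronger benchmark

$$R_{\rm G}(\boldsymbol w)=\min_{\ell\le L\le k}R^\star(\boldsymbol w,\gamma_L).$$

## 3. MAIN RESULTS

A *profile* is a concave, non-decreasing function $f:[0,\infty)\to[0,\infty)$ with finitely many linear pieces and $f(s)\le s/2$. For $0\le i\le k$ define

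$$\Psi_i(\eta)=\frac{\eta-1-\log\eta}{2}+\sum_{j>i}f(\eta a_j^2),\qquad F_i=\min_{0<\eta\le1}\Psi_i(\eta),$$

and let

$$C_f(\boldsymbol w)=\min_{0\le i<\ell}\frac{F_i-F_\ell}{\ell-i},\qquad \frac1{R_{\rm L}(\mathcal W)}=\sup_f\inf_{\boldsymbol w\in\mathcal W}C_f(\boldsymbol w).\tag{2}$$

**Proposition 1.** *Every $R>R_{\rm L}(\mathcal W)$ is achievable for $\mathcal W$. With the same matrices, $\boldsymbol X$ can be estimated with MSE $\sum_{j>\ell}w_j^2+o(1)$ for every $\boldsymbol w\in\mathcal W$. Moreover, $R_{\rm L}(\mathcal W)\le\sup_{\boldsymbol w\in\mathcal W}R_{\rm G}(\boldsymbol w)$.*

To compare (2) with (1), note that

$$g(x)=\min_{0<\eta\le1}\Big\{\frac{\eta-1-\log\eta}2+\frac{\eta x}2\Big\}.\tag{3}$$

Thus $f(s)=s/2$ gives $F_i=g(T_i)$, and (2) reduces to (1). Profiles of the form $\min\{s/2,C\}$ attain $R_{\rm G}$. Each further corner of $f$ adds a layer to the matrix.

The next result bounds what any other matrix can achieve.

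**Proposition 2.** *Let $\ell<k$ and let all vectors in $\mathcal W$ be separated. Then*

$$\frac1{R_{\rm L}(\mathcal W)}\le\frac1{R_{\rm opt}(\mathcal W)}\le\frac1{R_{\rm L}(\mathcal W)}+\frac12\log\Big(2+\sup_{\boldsymbol w\in\mathcal W}T_{\ell+1}\Big).$$

*In particular, for $\ell=k-1$ the gap is at most half a bit.*

To show that the gain is due to the matrix, we need a converse for Gaussian matrices. Consider a sequence of possibly random matrices with expected power at most $P_\Phi$ and $m/\log n\to R$. Call it *universal* if it permits complete support recovery, with vanishing error probability, for every amplitude vector $\boldsymbol v$ of any length with $R>R^\star(\boldsymbol v,1)$. The i.i.d. $\mathcal N(0,P_\Phi)$ ensemble is universal, by the proof of [1, Theorem 1].

**Proposition 3.** *Suppose that a universal sequence permits recovery of the $\ell$ largest entries of a separated $\boldsymbol w$ with vanishing error probability, by maps that may depend on $\boldsymbol w$. Then $R\ge R_{\rm G}(\boldsymbol w)$.*

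Hence $R_{\rm G}$ is the limit of i.i.d. Gaussian matrices. A sequence that beats it for one vector must fail for another vector that Gaussian matrices recover. In this sense, tuning to $\mathcal W$ is necessary.

We now quantify the gain in two settings. In both, the limit in $n$ is taken first. In the first, the designer knows only the distribution of the amplitudes.

**Proposition 4.** *Fix $\sigma>0$ and $\theta\in[0,1)$. Let $\boldsymbol w$ consist of $k$ i.i.d. $\mathcal N(0,1/k)$ variables sorted by magnitude. Let $P_\Phi/P_z=k^\sigma$ and $\ell=\lceil k^\theta\rceil$. As $k\to\infty$, there are sets $\mathcal W_k$ of probability tending to one such that, for all $\boldsymbol w\in\mathcal W_k$,*

$$R_{\rm L}(\mathcal W_k)\le\frac{(2+o(1))\,k}{(\sigma+2-2\theta)\log k},\qquad R_{\rm G}(\boldsymbol w)\ge\frac{(2-o(1))\,k}{\max\{\sigma,\,2-2\theta\}\log k}.$$

Layering thus replaces a maximum by a sum. For $\sigma=2-2\theta$ it halves the number of measurements.

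In the second setting, the signs are unknown and the magnitudes are known up to a constant factor. Fix $c>1$ and an integer $B\ge2$, and let $M=3^{B-1}$. Define $\beta_1,\dots,\beta_M$ by $\beta_1=0$ and $\beta_j=3^i$ for $3^i<j\le3^{i+1}$. Let $d_1\le\dots\le d_k$ consist of $B$ copies of each $\beta_j$, together with $1,\dots,M-1$. Then $k=(B+1)M-1$, so $B\sim\log_3k$. Let $\ell=1$, and let $\mathcal W_\rho$ be the set of separated vectors with

$$\rho^{M-d_j}\le a_j^2\le c\,\rho^{M-d_j},\qquad j\in[k].$$

**Proposition 5.** *As $\rho\to\infty$, uniformly in $\boldsymbol w\in\mathcal W_\rho$,*

$$\frac{2-o(1)}{\log\rho}\le R_{\rm opt}(\mathcal W_\rho)\le R_{\rm L}(\mathcal W_\rho)\le\frac{11/2+o(1)}{\log\rho},\qquad R_{\rm G}(\boldsymbol w)\ge\frac{2B-o(1)}{\log\rho}.$$

On this family, layered matrices are asymptotically within a factor $11/4$ of the optimum. Gaussian matrices need more measurements by a factor of at least $4B/11$.

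The gain is also visible at moderate SNR. Take $k=101$, $\ell=1$, $a_1^2=1000$ and $a_j^2=100$ for $j\ge2$, so that the total SNR is about 40 dB. Then $R^\star(\boldsymbol w,\gamma_1)=R_{\rm G}(\boldsymbol w)\approx21.0$. The profile

$$f(s)=\min\{0.0336,\ 0.999\,s/2\}+0.001\,s/2$$

gives $F_0=101\cdot0.0336+g(11)$ and $F_1\le100\cdot0.0336+g(10)$. Hence $R_{\rm L}(\{\boldsymbol w\})<13.0$, with the same limiting MSE.

## 4. PROOFS

By rescaling, we assume that $P_\Phi=P_z=1$, so that $w_j=a_j$.

### 4.1. Partial Support Recovery and MSE

We start with two properties of profiles.

**Lemma 1.** *(i) If $\eta$ minimizes $\Psi_0$, then $C_f(\boldsymbol w)\ge f(\eta a_\ell^2)$.*

*(ii) Let $0<C<C_f(\boldsymbol w)$ and $\tilde f=\min\{f,C\}$. Every minimizer $\eta$ of the function $\tilde\Psi_0$ associated with $\tilde f$ satisfies $\tilde f(\eta a_\ell^2)=C$.*

*Proof.* (i) The difference $\Psi_0-\Psi_i$ is non-decreasing, so $\Psi_i$ has a minimizer $\eta_i\ge\eta$. For $i<\ell$,

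$$F_i-F_\ell\ge\Psi_i(\eta_i)-\Psi_\ell(\eta_i)\ge(\ell-i)f(\eta a_\ell^2).$$

(ii) Otherwise the indices with $f(\eta a_j^2)\ge C$ are $1,\dots,i$ for some $0\le i<\ell$. This gives the contradiction

$$\tilde\Psi_0(\eta)=iC+\Psi_i(\eta)\ge iC+F_i>\ell C+F_\ell\ge\min\tilde\Psi_0.\qquad\square$$

*Proof of Proposition 1.* For the last claim, let $0<C<\inf_{\boldsymbol w}1/R_{\rm G}(\boldsymbol w)$. For each $\boldsymbol w$, apply Lemma 1(ii) to $f(s)=s/2$, with the index $L$ that attains $R_{\rm G}(\boldsymbol w)$ in place of $\ell$. Since $a_\ell^2\ge a_L^2$, part (i) shows that $\tilde f(s)=\min\{s/2,C\}$ has $C_{\tilde f}(\boldsymbol w)\ge C$.

For achievability, choose $f$ and $C$ with $1/R<C<\inf_{\boldsymbol w}C_f(\boldsymbol w)$. By Lemma 1(ii), $\tilde f=\min\{f,C\}$ reaches the value $C$. Decomposing it at its corners gives

$$\tilde f(s)=\sum_{b=1}^B\min\{r_b,\ p_bs/2\},$$

where $r_b,p_b>0$, $\sum_b r_b=C$, $\sum_b p_b\le1$, and $r_b/p_b$ increases with $b$. For $\mathcal T\subseteq[k]\times[B]$ put

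$$K(\mathcal T)=\sum_{(j,b)\in\mathcal T}r_b+g\Big(\sum_{(j,b)\notin\mathcal T}p_ba_j^2\Big).$$

By (3), $\min K=\min\tilde\Psi_0$. If $\eta$ minimizes $\tilde\Psi_0$, then

$$\mathcal T^*=\{(j,b):2r_b\le\eta p_ba_j^2\}$$

minimizes $K$. This set is closed under decreasing $b$, and it contains $[\ell]\times[B]$ by Lemma 1(ii). Since $g$ is concave, $K$ is submodular. Hence, for every $\mathcal T$,

$$K(\mathcal T\cup\mathcal T^*)-K(\mathcal T)\le K(\mathcal T^*)-K(\mathcal T\cap\mathcal T^*)\le0.\tag{4}$$

*The matrix.* Fix $\epsilon>0$ with $2\epsilon<\min_br_b$ and $C-2B\epsilon>1/R$. Take a rooted tree of depth $B$ in which each node at level $b-1$ has $N_b=\lceil e^{m(r_b-2\epsilon)}\rceil$ children. For large $n$ it has at least $n$ leaves. Assign the columns to distinct leaves, spreading them as evenly as possible over the nodes at level one.

Give each non-root node $v$, at level $b(v)$, an independent vector $\boldsymbol G_v\sim\mathcal N(0,\boldsymbol I_m)$. The column whose path is $v_1,\dots,v_B$ is

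$$e^{-\epsilon/4}\sum_{b=1}^B\sqrt{p_b}\,\boldsymbol G_{v_b}.$$

The squared norm of each column, divided by $m$, converges in mean to $e^{-\epsilon/2}\sum_b p_b<1$. The power constraint therefore holds with probability tending to one.

*The recovery map.* A *subtree* is a set of at most $kB$ non-root nodes that contains the non-root ancestors of its members.

1. Find a subtree $\mathcal V$ that minimizes
$$\Lambda(\mathcal V)=\log\frac{\operatorname{dist}(\boldsymbol Y,\operatorname{span}\{\boldsymbol G_v:v\in\mathcal V\})}{\sqrt m}+\sum_{v\in\mathcal V}(r_{b(v)}-\epsilon).$$
2. For each column $\boldsymbol\phi_s$ whose leaf is in $\mathcal V$, compute $\hat a_s=\langle\boldsymbol\phi_s,\boldsymbol Y\rangle/\|\boldsymbol\phi_s\|^2$. Output the $\ell$ indices with the largest $|\hat a_s|$.

*A good event.* Call a node *true* if it is on the path of some $S_j$, and *false* otherwise. Let $E$ be the span of $\boldsymbol Z$ and the true vectors. Let $\mathcal G$ be the event that the following three conditions hold. It does not depend on $\boldsymbol w$.

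(a) The $k$ paths share only the root, so the true nodes are indexed by $[k]\times[B]$.

(b) The Gram matrix of $\boldsymbol Z$ and the true vectors, divided by $m$, is within $m^{-1/4}$ of the identity in operator norm.

(c) Whenever $\mathcal Q\ne\emptyset$ is the set of false nodes of a subtree, every $\boldsymbol y\in E$ satisfies
$$\operatorname{dist}(\boldsymbol y,\operatorname{span}\{\boldsymbol G_v:v\in\mathcal Q\})\ge e^{-\epsilon/4}x_{\mathcal Q}\|\boldsymbol y\|,$$
where $\log x_{\mathcal Q}=-\epsilon/4-\sum_{v\in\mathcal Q}(r_{b(v)}-2\epsilon)$.

Conditions (a) and (b) hold with probability tending to one, by the even assignment and Chebyshev's inequality.

For (c), condition on the positions, the true vectors and $\boldsymbol Z$. Fix a unit vector $\boldsymbol y\in E$ and let $q=|\mathcal Q|$. The squared distance has the $\mathrm{Beta}(\frac{m-q}2,\frac q2)$ law, so the distance is below $x_{\mathcal Q}$ with probability at most $m^{O(1)}x_{\mathcal Q}^{m-q}$.

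Each node of $\mathcal Q$ is a child of the root, of a true node, or of another node of $\mathcal Q$. Hence there are $O(\prod_{v\in\mathcal Q}N_{b(v)})$ sets $\mathcal Q$ with given numbers of nodes at each level. Since $\dim E\le kB+1$, the unit sphere of $E$ has a net of bounded size with mesh $(1-e^{-\epsilon/4})\min_{\mathcal Q}x_{\mathcal Q}$. A union bound over the net and the sets shows that (c) fails with probability at most $m^{O(1)}e^{-m\epsilon/4}$.

We can therefore fix deterministic vectors $\boldsymbol G_v$ for which the power constraint holds and $\pi_n=\Pr(\mathcal G^c)\to0$.

*Correctness on $\mathcal G$.* Suppose that $\mathcal V$ has a non-empty set $\mathcal Q$ of false nodes. Apply (c) to all vectors in $\boldsymbol Y+\operatorname{span}\{\boldsymbol G_v:v\in\mathcal V\setminus\mathcal Q\}\subseteq E$. This gives

$$\Lambda(\mathcal V)\ge\Lambda(\mathcal V\setminus\mathcal Q)+\epsilon|\mathcal Q|-\epsilon/2.$$

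As $\mathcal V\setminus\mathcal Q$ is a subtree, a minimizer has only true nodes. For a subtree $\mathcal T$ of true nodes, (b) gives

$$-\epsilon/4-o(1)\le\Lambda(\mathcal T)-K(\mathcal T)+\epsilon|\mathcal T|\le o(1).$$

If $\mathcal T\not\supseteq\mathcal T^*$, then (4) yields $\Lambda(\mathcal T\cup\mathcal T^*)\le\Lambda(\mathcal T)-3\epsilon/4+o(1)$. Thus, for large $n$, the minimizer contains $\mathcal T^*$.

Its leaves are then true positions and include $S_1,\dots,S_\ell$. By (b), $\hat a_{S_j}=a_j+o(1)$ for each of them. The output is therefore correct for large $n$.

Finally, estimate $\boldsymbol X$ by $\hat a_s$ on the output positions and by zero elsewhere. Clip each value at a level $c_n\to\infty$ with $c_n^2\pi_n\to0$. On $\mathcal G$ the squared error is $T_\ell+o(1)$, and $\mathcal G^c$ contributes $o(1)$ to the MSE. $\square$

### 4.2. Converse Bounds

Let $\boldsymbol U,\boldsymbol U_1,\boldsymbol U_2,\dots$ be independent, uniformly chosen columns. Drawing the positions with replacement changes error probabilities by at most $k^2/n$, so we do so. For a vector $\boldsymbol V$ independent of $\boldsymbol Z$, write

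$$\mathsf H(\boldsymbol V)=\frac{h(\boldsymbol V+\boldsymbol Z)-h(\boldsymbol Z)}m,\qquad \mathsf H_i=\mathsf H\Big(\sum_{j>i}a_j\boldsymbol U_j\Big).$$

For random matrices, all entropies and couplings are conditional on the matrix. Subtracting the mean column leaves $\mathsf H_i$ unchanged and does not increase the power. We may thus assume that $\boldsymbol U$ is centered.

Suppose that the $\ell$ largest entries of a separated vector are recovered. Fano's inequality, applied to $I(S_{i+1},\dots,S_\ell;\boldsymbol Y\mid S_1,\dots,S_i)$, gives

$$\mathsf H_i-\mathsf H_\ell\ge(\ell-i)/R-o(1),\qquad 0\le i<\ell.\tag{5}$$

*Proof of Proposition 2.* The first inequality is Proposition 1. For the second, let $R$ be achievable. We extract a profile from the rate-distortion function of the columns:

$$f_n(s)=\inf_Q\frac1m\Big\{I(\boldsymbol U;Q)+\frac s2\,\mathbb E\|\boldsymbol U-\mathbb E[\boldsymbol U|Q]\|^2\Big\}.$$

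The infimum is over all random variables $Q$ jointly distributed with $\boldsymbol U$. The function $f_n$ is concave, non-decreasing and independent of $\boldsymbol w$. Taking $Q$ constant or $Q=\boldsymbol U$ shows that $f_n(s)\le\min\{s/2,(\log n)/m\}$. Let $F_i^{(n)}$ be defined from $f_n$ as $F_i$ is from $f$.

Take independent pairs $(\boldsymbol U_j,Q_j)$ and put $D_j=\frac1m\mathbb E\|\boldsymbol U_j-\mathbb E[\boldsymbol U_j|Q_j]\|^2$. Revealing the $Q_j$ and using the Gaussian bound on entropy gives

$$\mathsf H_i\le\frac1m\sum_{j>i}I(\boldsymbol U_j;Q_j)+g\Big(\sum_{j>i}a_j^2D_j\Big).$$

Apply (3) with a fixed $\eta$, and optimize over each $Q_j$ and then over $\eta$. The result is $\mathsf H_i\le F_i^{(n)}$.

For a bound in the other direction, take $Q=a_{\ell+1}\boldsymbol U+\boldsymbol Z$. Estimating $a_{\ell+1}\boldsymbol U$ by $Q$ has mean square error $m$, so

$$f_n(\eta a_{\ell+1}^2)\le\mathsf H(a_{\ell+1}\boldsymbol U)+\eta/2\le\mathsf H_\ell+\eta/2.$$

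Use $f_n(s)\le s/2$ for the entries $j>\ell+1$. Then (3) gives

$$F_\ell^{(n)}\le\mathsf H_\ell+\tfrac12\log(2+T_{\ell+1}).$$

Combining the two bounds with (5), we obtain for every $\boldsymbol w\in\mathcal W$ and $i<\ell$

$$\frac1R\le\frac{F_i^{(n)}-F_\ell^{(n)}}{\ell-i}+\frac12\log(2+T_{\ell+1})+o(1).$$

The functions $f_n$ are $\frac12$-Lipschitz and uniformly bounded. A subsequence thus converges locally uniformly to a bounded concave function, and the inequality passes to the limit for each $\boldsymbol w$. The limit function is a uniform limit of profiles on $[0,\infty)$. A uniform change of size $\delta$ in $f$ changes each $F_i$ by at most $k\delta$, which completes the proof. $\square$

The next proof uses two properties of $\mathsf H$:

$$\mathsf H(\boldsymbol V)\le\mathsf H(t\boldsymbol V)\le\mathsf H(\boldsymbol V)+\log t\qquad\text{for }t\ge1,\tag{6}$$

$$|\mathsf H(\boldsymbol V)-\mathsf H(\boldsymbol V')|\le2\delta\qquad\text{if }\mathbb E\|\boldsymbol V-\boldsymbol V'\|^2\le m\delta^2.\tag{7}$$

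Property (6) follows from data processing and $h(t\boldsymbol V+\boldsymbol Z)\le h(t\boldsymbol V+t\boldsymbol Z)$. For (7), split $\boldsymbol Z$ into independent parts with variances $\frac1{1+\delta}$ and $\frac\delta{1+\delta}$. Observe $\boldsymbol V'$ in the first noise and $\boldsymbol V-\boldsymbol V'$ in the second. The sum of these observations is $\boldsymbol V+\boldsymbol Z$, so

$$\mathsf H(\boldsymbol V)\le\mathsf H(\boldsymbol V')+g(\delta)+g(\delta+\delta^2)\le\mathsf H(\boldsymbol V')+2\delta.$$

We also use Talagrand's inequality [4]: a law with relative entropy $D$ with respect to $\mathcal N(0,\nu\boldsymbol I_m)$ can be coupled to it with mean square distance at most $2\nu D$.

*Proof of Proposition 3.* Let $\psi(i)=i/R+g(T_i)$ for $0\le i\le k$. We claim that, for every amplitude vector,

$$\mathsf H_0=\min_i\psi(i)+o(1).\tag{8}$$

The upper bound follows by revealing $S_1,\dots,S_i$. We prove the lower bound by induction on the length of the vector. The empty vector is trivial.

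*Case 1: $\psi$ has a minimizer $L\ge1$.* The function $\psi$ of the shorter vector $(a_j)_{j>L}$ is minimized at zero. By induction, $\mathsf H_L\ge g(T_L)-o(1)$.

Put $\boldsymbol N=\sum_{j>L}a_j\boldsymbol U_j+\boldsymbol Z$ and $\boldsymbol V=\sum_{j\le L}a_j\boldsymbol U_j$. Since $\mathbb E\|\boldsymbol N\|^2\le m(1+T_L)$, the relative entropy of $\boldsymbol N$ with respect to $\boldsymbol G\sim\mathcal N(0,(1+T_L)\boldsymbol I_m)$ is $o(m)$. There is thus a coupling, independent of $\boldsymbol V$, with $\mathbb E\|\boldsymbol N-\boldsymbol G\|^2=o(m)$. Let $\boldsymbol Z'$ be a further standard normal vector. For every $\epsilon>0$, (6) and (7) give

$$h(\boldsymbol V+\boldsymbol N)\ge h(\boldsymbol V+\boldsymbol N+\epsilon\boldsymbol Z')-mg(\epsilon^2)\ge h(\boldsymbol V+\boldsymbol G)-mg(\epsilon^2)-o(m).$$

The inequalities $\psi(L)\le\psi(i)$ for $i<L$ say that $\boldsymbol v=(a_1,\dots,a_L)/\sqrt{1+T_L}$ satisfies $R\ge R^\star(\boldsymbol v,1)$. By universality, the support for $t\boldsymbol v$ is recoverable for every $t>1$. Using (5) and (6) and letting $t\to1$, we get

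$$h(\boldsymbol V+\boldsymbol G)-h(\boldsymbol G)\ge mL/R-o(m).$$

Letting $\epsilon\to0$ yields $\mathsf H_0\ge\psi(L)-o(1)$.

*Case 2: zero is the only minimizer.* Multiply the amplitudes by $\sqrt s$ and increase $s$ from one until a second minimizer appears. This must happen, because $g(sT_0)\to\infty$. With $\boldsymbol V=\sum_ja_j\boldsymbol U_j$, Case 1 gives $\mathsf H(\sqrt s\,\boldsymbol V)\ge g(sT_0)-o(1)$. Split $\boldsymbol Z$ into parts with variances $1/s$ and $1-1/s$. The entropy power inequality gives

$$e^{2\mathsf H(\boldsymbol V)}\ge\frac1se^{2\mathsf H(\sqrt s\,\boldsymbol V)}+1-\frac1s\ge1+T_0-o(1).$$

This proves (8).

Now apply (8) to $\boldsymbol w$ and to $(w_j)_{j>\ell}$. Then (5) with $i=0$ becomes $\min_i\psi(i)\ge\min_{i\ge\ell}\psi(i)$. Hence $\psi$ has a minimizer $L\ge\ell$. By (1), this means that $R\ge R^\star(\boldsymbol w,\gamma_L)\ge R_{\rm G}(\boldsymbol w)$. $\square$

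### 4.3. Size of the Gain

Both proofs use the following consequence of (1):

$$\frac1{R_{\rm G}(\boldsymbol w)}\le\max_{L\ge\ell}\frac{g(T_{\ell-1})-g(T_L)}{L-\ell+1}.\tag{9}$$

*Proof of Proposition 4.* Put $P=k^\sigma$ and $a_j^2=Px_j^2/k$, where the $x_j$ are sorted standard normal variables. All statements below hold with probability tending to one as $k\to\infty$.

We have $T_0=(1+o(1))P$. The number of $j$ with $x_j^2>2t\log k$ is binomial with mean $k^{1-t+o(1)}$, so $x_\ell^2=(2-2\theta+o(1))\log k$.

Fix a small $\delta>0$ and take

$$f(s)=\min\{r,s/4\}+\frac{\epsilon s}2,\qquad r=(1-\delta)\frac{\log P}{2k},\qquad\epsilon=\frac{\log P}P.$$

Let $\eta_0=1/(1+\epsilon T_0)=(1+o(1))/\log P$. For $0<t<1$,

$$\Psi_0(t\eta_0)-\Psi_0(\eta_0)\ge\frac{t-1-\log t}2-r\,\#\{j:t\eta_0a_j^2<4r\}.$$

If $t\le P^{\delta/2-1}$, the first term exceeds $kr$, so the difference is positive. If $P^{\delta/2-1}<t\le1-\delta$, the first term is at least $\delta^2/4$, and only indices with $x_j^2<P^{-\delta/3}$ are counted. Their expected number is at most $kP^{-\delta/6}$. By Markov's inequality the second term is $o(1)$, so the difference is again positive.

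Every minimizer of $\Psi_0$ thus exceeds $(1-\delta)\eta_0$. Since $\eta_0a_\ell^2/r\to\infty$, Lemma 1(i) gives

$$C_f(\boldsymbol w)\ge r+(1-\delta)\frac{\epsilon\eta_0a_\ell^2}2=(1-\delta-o(1))\frac{\log P+x_\ell^2}{2k}.$$

The profile does not depend on $\boldsymbol w$, so this bounds $R_{\rm L}$.

To bound $R_{\rm G}$, consider the ratio in (9) in three ranges.

- For $L\le\delta k$, it is at most $a_\ell^2/(2T_L)\le(1+\kappa)x_\ell^2/(2k)$, where $\kappa\to0$ as $\delta\to0$.
- For $\delta k<L\le(1-\delta)k$, the quotient $T_0/T_L$ is bounded, so the ratio is $O(1/k)$.
- For $L>(1-\delta)k$, it is at most $g(T_0)/((1-\delta)k-\ell)$.

Let $\delta\to0$ slowly with $k$, and let $\mathcal W_k$ be the set of separated vectors for which these estimates hold. $\square$

*Proof of Proposition 5.* Constants may depend on $B$ and $c$.

*Gaussian matrices.* Put $d_{k+1}=M$. Each $\beta_j$ is at most $j-1$ and occurs $B$ times, so $d_{L+1}\le L/B$ for all $L\le k$. Also $T_0=O(\rho^M)$ and $1+T_L\ge\rho^{M-d_{L+1}}$. Hence (9) gives $1/R_{\rm G}\le\frac1{2B}\log\rho+O(1)$.

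*Layered matrices.* Fix $\delta\in(0,1)$ and take

$$f(s)=\sum_{b=0}^{B-1}\min\Big\{r,\frac{\rho^{3^b-M}s}{2B}\Big\},\qquad r=(1-\delta)\frac{2\log\rho}{11B}.$$

Layer $b$ of entry $j$ is received with power of order $\rho^{3^b-d_j}$. Let $N(u)$ be the number of pairs $(j,b)$ with $0<3^b-d_j\le u$. We claim that

$$N(u)\le\tfrac{11}4Bu.\tag{10}$$

The values $1,\dots,M-1$ contribute at most $u$ pairs per layer, and so at most $Bu$ in total. Now consider one copy of $\beta_1,\dots,\beta_M$. We have $\beta_j<3^b$ exactly when $j\le3^b$, and then

$$3^b-\beta_j\ge\max\{\tfrac23\,3^b,\ 3^b-j+1\}.$$

Layer $b$ thus contributes at most $\min\{u,3^b\}$ pairs, and none unless $3^b\le3u/2$. The largest contributing $b$ gives at most $u$ pairs. The smaller ones together give at most $3^b/2\le3u/4$. The $B$ copies therefore give at most $7Bu/4$ pairs, which proves (10).

For large $\rho$ and all $u\ge0$,

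$$\Psi_0(1)\le rN(\infty)+O(1),$$

$$\Psi_0(\rho^{-u})\ge\frac{u\log\rho-1}2+r\big(N(\infty)-N(u+\delta/4)\big).$$

By (10), $\Psi_0(\rho^{-u})-\Psi_0(1)\ge\frac\delta2(u-\frac14)\log\rho-O(1)$. This is positive for $u\ge\frac12$ and large $\rho$. Every minimizer therefore has $\eta>\rho^{-1/2}$, and then $f(\eta a_1^2)=Br$. Lemma 1(i) gives

$$C_f(\boldsymbol w)\ge(1-\delta)\tfrac2{11}\log\rho\qquad\text{for all }\boldsymbol w\in\mathcal W_\rho.$$

Since $\delta$ is arbitrary, the bound on $R_{\rm L}$ follows.

*Arbitrary matrices.* For large $\rho$, the set $\mathcal W_\rho$ contains a vector with $a_1=\sqrt c\,\rho^{M/2}$ whose other entries include $\sqrt c\,\rho^{(M-i)/2}$ for $1\le i<M$. Reveal the positions of all remaining entries. After relabelling, put

$$\boldsymbol V'=\sqrt c\sum_{i=1}^{M-1}\rho^{(M-i)/2}\boldsymbol U_i,\qquad \boldsymbol V=\boldsymbol V'+a_1\boldsymbol U.$$

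As in (5), $1/R\le\mathsf H(\boldsymbol V)-\mathsf H(\boldsymbol V')+o(1)$ as $n\to\infty$. The vector $\boldsymbol V/\sqrt\rho$ has the same law as $\boldsymbol V'+\sqrt c\,\boldsymbol U$. By (6),

$$\mathsf H(\boldsymbol V)\le\tfrac12\log\rho+\mathsf H(\boldsymbol V'+\sqrt c\,\boldsymbol U)\le\tfrac12\log\rho+\mathsf H(\boldsymbol V')+g(c).$$

Hence $1/R_{\rm opt}(\mathcal W_\rho)\le\frac12\log\rho+g(c)$. $\square$

## 5. RELATED PRIOR WORK AND CONCLUSION

We have shown that correlating the columns of the measurement matrix lowers the rate needed for partial support recovery, and with it the rate needed for the corresponding MSE. The closest results are those of [2, 3], which build on the multiple-access view of [1]. Partial recovery with growing sparsity has been studied for random matrices with i.i.d. entries in [5, 6]. To our knowledge, no rate below $R_{\rm G}$ had been obtained in the present setting.

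The main ideas come from the theory of interference channels. Decoding part of an unwanted message is the rate splitting of Han and Kobayashi [7]. Proposition 2 is a counterpart of the constant-gap theorem of Etkin, Tse and Wang [8]. Gains from rate splitting with many imprecisely known interferers appear in [9]. Here all entries share one codebook and the recovery map is not given their amplitudes. The new parts are the formula (2), its converse through the rate-distortion function of the columns, and the gains in Propositions 4 and 5.

Proposition 3 is a common-codebook version of a converse of Baccelli, El Gamal and Tse [10]. Its use of Talagrand's inequality and continuity of entropy follows Polyanskiy and Wu [11]. The function $\Psi_0$ has the form of the potential in the large-system analysis of CDMA [12]. The recovery map is a minimum description length rule [13].

The optimal rate remains undetermined in general. The gap in Proposition 2 is large when several discarded entries lie well above the noise. In interference networks with exactly known gains, alignment outperforms layered Gaussian codes [14], so we do not expect (2) to be tight for every $\mathcal W$. We also do not know whether gains above order $\log k$ are possible when the magnitudes are known only up to a constant factor. Finally, Proposition 5 needs a very large dynamic range, and our recovery map uses exhaustive search.
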